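# Shortcut 2 Can Be Exponentially Slower Than Shortcut 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jiao, Han and Weissman (2016) argued that shortcuts of length 2 make a very deep ResNet as easy to train as a shallow one, while longer shortcuts trap it at a flat saddle point. Their evidence was the Hessian at the zero initial point.

We follow gradient flow far beyond that point in their linear model, with $R$ residual units and Gaussian weights of scale $R^{-\gamma}$, and show that the ordering can be reversed. In every dimension there are targets on which shortcut 2 needs time $\exp(R^{\Omega(1)})$, for every $\gamma$ at which the network starts near the identity. Every shortcut of length $n\ge3$ learns the same targets in polynomial time when $\gamma>1/n$.

The polynomial bound holds on an explicit open set of targets, and the threshold $1/n$ is sharp. For $1/(2n)<\gamma<1/n$, every target with negative determinant takes time $\exp(R^{\Omega(1)})$.

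## 1 Introduction

Residual networks (He et al., 2016) are built from units in which a shortcut skips two or three layers. Li et al. (2016) asked what this length does to optimization. They proved that the Hessian at zero has a depth-invariant condition number for shortcut 2 and vanishes for longer shortcuts. They also constructed solutions whose weights shrink with depth, and concluded that local search near zero suffices. Whether these facts predict the training time was left unproved.

Later work on linear networks mostly treats one matrix per unit. Hardt and Ma (2017) represent targets of positive determinant with small weights. Bartlett et al. (2018) show that gradient descent from the exact identity fails on symmetric targets with a negative eigenvalue. The closest lower bound to ours is due to Shamir (2019), who proves exponential convergence time for products of scalars. Convergence is known under a deficiency margin (Arora et al., 2019), with a zero output layer (Wu et al., 2019), and with suitable input and output maps (Zou et al., 2020).

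For two-layer units, Chizat (2025) derives the large-depth limit over a fixed training horizon. Zhang and Peyré (2026) obtain depth-uniform rates for linear units, assuming that the rescaled units stay bounded throughout training. These results do not compare training times across shortcut lengths. That comparison requires following trajectories for times that grow with depth.

## 2 Main results

Let $T$ be the time at which the loss first falls below the best value attainable with nonnegative determinant. Our argument has two parts.

1. **Shortcut 2 is slow.** Its units share the work, so each stays near the identity and the determinant cannot change sign. We prove this for every negative-determinant target when $1/4<\gamma<1/2$, and for a family of targets in each dimension when $\gamma\ge1/2$.
2. **Longer shortcuts are fast at small scales.** For $\gamma>1/n$, one unit leaves the flat saddle before all the others and changes the sign alone. The loss then converges to zero.

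For the target $\mathrm{diag}(-\tfrac12,1,\dots,1)$, this gives the following picture in every dimension.

| | $1/(2n)<\gamma<1/n$ | $\gamma>1/n$ |
|---|---|---|
| $n=2$ | $T\ge\exp(R^{\Omega(1)})$ | $T\ge\exp(R^{\Omega(1)})$, also at $\gamma=1/2$ |
| $n\ge3$ | $T\ge\exp(R^{\Omega(1)})$ | $T=R^{(n-2)\gamma-o(1)}$ |

The results concern linear networks of fixed width under gradient flow. They refute the general inference from the Hessian at zero to trainability. They do not contradict the experiments of Li et al.

## 3 Model

**Definition 1** (Li et al., 2016). An *$n$-shortcut linear network* computes
$$W=B_R\cdots B_1,\qquad B_r=I+A_r,\qquad A_r=A(\theta_r)=W^{r,n}\cdots W^{r,1},$$
where $\theta_r=(W^{r,1},\dots,W^{r,n})$ consists of $d\times d$ matrices.

We write $|\cdot|$ for Euclidean and Frobenius norms. With whitened inputs, the square loss equals, up to a constant,
$$L=\tfrac12|E|^2,\qquad E=W-\Phi,$$
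where the *target* $\Phi$ is the output–input covariance. Training follows
$$\dot\theta=-\nabla L,\qquad \theta_r(0)=\varepsilon g_r,\qquad \varepsilon=R^{-\gamma},$$
where all entries of the $g_r$ are independent standard Gaussians. The flow exists for all times, because its length up to time $t$ is at most $\sqrt{tL(0)}$. We take $\gamma>1/(2n)$, so that $W(0)$ tends to the identity.

**Definition 2.** Suppose $\det\Phi<0$, and let $s$ be the smallest singular value of $\Phi$. The *training time* is $T=\inf\{t:L(t)<s^2/2\}$.

No singular matrix lies at distance less than $s$ from $\Phi$. Hence $L<s^2/2$ forces $\det W<0$.

Throughout, $d,n,\gamma,\Phi$ are fixed and $R\to\infty$. The positive constants $c,C$ do not depend on $R$. "With high probability" means with probability tending to one.

## 4 Theoretical study

### 4.1 Slow training above the critical scale

**Theorem 1.** *Let $n\ge2$, $1/(2n)<\gamma<1/n$ and $\det\Phi<0$. With high probability,*
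$$T\ge\exp\big(R^{(1-n\gamma)/2-o(1)}\big).$$

For $n=2$, the Hessian at zero has the condition number of $\Phi-I$ (Li et al., 2016, Theorem 2). For $\Phi=\mathrm{diag}(-1,3,\dots,3)$ this number is exactly one, yet Theorem 1 applies.

The proof is in Appendix A.2. It shows that the weights move only polylogarithmically in time, whichever saddle points the trajectory visits.

### 4.2 Smaller weights do not rescue shortcut 2

At smaller scales the weights move far relative to their initial size, and a different argument is needed.

**Theorem 2.** *Let $n=2$ and $\Phi=I-(1+s)ee^T$, where $|e|=1$ and $0<s<1$. There is $c=c(d,s)>0$ such that, for every $\gamma\ge1/2$, with high probability*
$$T\ge\exp(R^c).$$

The case $\gamma=1/2$ is the usual $1/R$ scaling of residual branches, up to a change of time. The weights of a two-layer unit obey a linear equation whose coefficients are nearly the same in all units. All units therefore grow by a common factor. Long before any of them becomes singular, their product has made the gradient exponentially small. Appendix A.3 proves that this behavior is stable under the noncommuting random initialization.

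### 4.3 Longer shortcuts select one unit

Let $\psi_1\ge\dots\ge\psi_d$ be the singular values of $\Psi=\Phi-I$.

**Assumption 1.** $\det\Phi<0$ and $\psi_2^2+\dots+\psi_d^2<s^2$.

This defines an open set. It contains every rank-one perturbation of the identity with negative determinant, including the targets of Theorem 2.

**Theorem 3.** *Let $n\ge3$ and $\gamma>1/n$. Under Assumption 1, the following hold with high probability.*

1. *The training time is*
$$T=(1+o(1))\,\frac{n^{n/2-1}}{(n-2)\psi_1}\,\big(\varepsilon\sqrt{2\ln R}\big)^{2-n}.$$
2. *Up to time $T$, all units but one satisfy $|\theta_r|\le\varepsilon(\ln R)^C$.*
3. *For $t\ge2T$, we have $L(t)\le\frac{s^2}{2}\exp\big(-c\,\varepsilon^{2n-2}(t-2T)\big)$.*

The proof is in Appendix A.4. For $n\ge3$, growth near zero is superlinear, so a slight initial advantage lets one unit finish while the others are still negligible. The flatness of the saddle is what produces this selection.

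In particular, take any $\gamma\in(1/3,1/2)$ and any target satisfying Assumption 1. At the same weight scale, shortcut 3 has $T\le\sqrt R$, while shortcut 2 has $T\ge\exp(R^{\Omega(1)})$. No polynomial rescaling of time removes this gap.

We have not extended Theorems 2 and 3 to all negative-determinant targets, nor settled the case $\gamma=1/n$ for $n\ge3$.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.
- P. Bartlett, D. Helmbold, P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. arXiv:1802.06093, 2018.
- L. Chizat. The hidden width of deep ResNets. arXiv:2509.10167, 2025.
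- L. Elsner. An optimal bound for the spectral variation of two matrices. *Linear Algebra Appl.* 71, 1985.
- P. Gassiat, F. Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817, 2024.
- M. Hardt, T. Ma. Identity matters in deep learning. ICLR, 2017.
- K. He, X. Zhang, S. Ren, J. Sun. Deep residual learning for image recognition. CVPR, 2016.
- A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. Preprint, 2024.
- S. Li, J. Jiao, Y. Han, T. Weissman. Demystifying ResNet. arXiv:1611.01186, 2016.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
- H. Min, R. Vidal, E. Mallada. On the convergence of gradient flow on multi-layer linear models. ICML, 2023.
- O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
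- L. Wu, Q. Wang, C. Ma. Global convergence of gradient descent for deep linear residual networks. arXiv:1911.00645, 2019.
- S. Y. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
- D. Zou, P. Long, Q. Gu. On the global convergence of training deep linear ResNets. arXiv:2003.01094, 2020.

## A Proofs of theorems

Notation introduced in A.2–A.4 is local to each subsection.

### A.1 Preliminaries

For an interval $J$ of units, let $W_J$ be the ordered product of its matrices $B_r$. Define
$$G_r=W_{>r}^TEW_{<r}^T,\qquad H_r=W_{>r}^TEW_{\le r}^T .$$
Then $\dot\theta_r=-\nabla_{\theta_r}\langle G_r,A(\theta_r)\rangle$, with $G_r$ held fixed, and
$$G_rB_r^T=H_r,\qquad B_r^TG_r=H_{r-1},\qquad H_0=W^TE,\qquad H_R=EW^T.\tag{1}$$
In particular, all the $H_r$ have the same eigenvalues.

**Lemma 1.** *Fix finitely many measurable functions $F$ of polynomial growth. With high probability:*

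- *(a) $|W_J(0)-I|\le\varepsilon^n\sqrt R\ln R=o(1)$ for every interval $J$;*
- *(b) $\max_r|g_r|=(1+o(1))\sqrt{2\ln R}$;*
- *(c) $|\sum_{r\in J}(F(g_r)-\mathbb EF)|$ is at most $\sqrt R\ln R$ for every $J$, and is $o(|J|)$ uniformly over $|J|\ge R^{1/3}$.*

*Proof.* The products $W_{\le r}(0)$ form a martingale, and
$$\mathbb E|W(0)-I|^2=d\big((1+d^n\varepsilon^{2n})^R-1\big)=O(\varepsilon^{2n}R).$$
Doob's inequality gives (a), since each $W_J$ is a quotient of two such products. Part (b) follows from Gaussian tails. Part (c) follows from Kolmogorov's inequality, and from high moment bounds with a union bound over intervals. ∎

We work on these events from now on.

### A.2 Proof of Theorem 1

Let $\mathcal C$ be the finite set of values $\frac12\sum_{i\in S}s_i(\Phi)^2$, where $S\subseteq\{1,\dots,d\}$ and the $s_i$ are singular values. Let $\varrho$ be the spectral radius of $EW^T$, and put
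$$\Delta=\operatorname{dist}(L,\mathcal C),\qquad h=|EW^T|+|W^TE| .$$

**Lemma 2.** *On any bounded set of matrices $W$, we have $\Delta\le d\varrho+Ch^{1+1/d}$.*

*Proof.* We may assume that $h$ is small. After orthogonal changes of basis, $W=\mathrm{diag}(\sigma_i)$ with $\sigma_i\ge0$. Column $i$ of $EW^T$ gives $\sigma_i(s-\sigma_i)\le h$. So each $\sigma_i$ is either at least $s/2$ or at most $2h/s$.

Split the indices accordingly, and write $W=\mathrm{diag}(\Sigma_1,\Sigma_2)$ with $\Sigma_2=O(h)$. Since $\max(\sigma_i,\sigma_j)|E_{ij}|\le h$, the blocks $E^{11},E^{12},E^{21}$ are $O(h)$. Let $P$ project onto the second group of coordinates. Then
$$L=\tfrac12\operatorname{tr}(P\Phi\Phi^T)+\operatorname{tr}(E^{22}\Sigma_2)+O(h^2),\qquad [P,\Phi\Phi^T]=O(h).$$

Let $\Pi_a$ be the eigenprojections of $\Phi\Phi^T$. The commutator bound gives $\Pi_aP\Pi_b=O(h)$ for $a\ne b$. Since $P^2=P$, the symmetric matrix $\Pi_aP\Pi_a$ is idempotent up to $O(h^2)$. Its trace is therefore within $O(h^2)$ of an integer between $0$ and $\operatorname{rank}\Pi_a$. Hence
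$$\Delta\le|\operatorname{tr}(E^{22}\Sigma_2)|+Ch^2 .$$

Deleting the block $E^{12}\Sigma_2=O(h^2)$ from $EW^T$ leaves a block triangular matrix with $E^{22}\Sigma_2$ on its diagonal. By Elsner (1985), each eigenvalue of a $d\times d$ matrix $Y'$ lies within $(|Y|+|Y'|)^{1-1/d}|Y-Y'|^{1/d}$ of an eigenvalue of $Y$. So the eigenvalues of $E^{22}\Sigma_2$ have modulus at most $\varrho+Ch^{1+1/d}$. ∎

*Proof of Theorem 1.* Put
$$\alpha=\varepsilon^nR,\qquad \mu=\varepsilon^{2n-2}R,\qquad z(t)^2=1+\mu\int_0^t\max_r|G_r| .$$
Consider times at which $z^2\le\alpha/(\ln R)^n$. Since $|\dot\theta_r|\le C|\theta_r|^{n-1}|G_r|$, a continuity argument gives
$$|\theta_r-\theta_r(0)|\le C\varepsilon(1+|g_r|)^{n-1}z^2/\alpha=o(\varepsilon),$$
$$|A_r-A_r(0)|\le C(1+|g_r|)^{2n-2}z^2/R .$$
Thus every $A_r$ is $o(1)$, and $\det W>0$.

Take a window of $\lfloor c_0R/z^2\rfloor\ge R^{1/3}$ consecutive units. By Lemma 1(c), $\sum|A_r-A_r(0)|\le Cc_0$ over the window. Expand its partial products around their initial values and use Lemma 1(a). For a small constant $c_0$, all these products are within $1/2$ of $I$. By (1), the norms $|G_r|$ in the window agree up to a constant factor.

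In a constant fraction of the units of each window, all initial singular values are at least $2\varepsilon$. These units satisfy $|\nabla_{\theta_r}L|\ge\varepsilon^{n-1}|G_r|$. Also $|G_r|\ge c\varrho$ for every $r$, by (1). With $v=|\nabla L|/\sqrt\mu$, we conclude that
$$h\le C\max_r|G_r|\le Czv,\qquad \varrho\le Cv .$$

Since $|\dot L|=\mu v^2$, it follows that
$$\dot z\le C\mu v=C|\dot L|/v=C\sqrt{\mu|\dot L|}.\tag{2}$$
Where $\Delta>0$, Lemma 2 gives $1/v\le C(\Delta^{-1}+z\Delta^{-d/(d+1)})$. Hence
$$\dot z\le C|\dot L|\big(\Delta^{-1}+z\Delta^{-d/(d+1)}\big).\tag{3}$$

Fix $t$ and let $\eta=1/(2+\mu t)$. The loss is monotone, so it decreases by $O(\eta)$ in total while $\Delta\le\eta$. By (2) and Cauchy–Schwarz, those times contribute $O(1)$ to $z(t)$. Over the remaining times,
$$\int|\dot L|\,\Delta^{-1}\le C\ln(1/\eta),\qquad \int|\dot L|\,\Delta^{-d/(d+1)}\le C .$$
Grönwall's inequality and (3) now give $z(t)\le C\ln(2+\mu t)$.

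Our restriction on $z$ therefore holds until $\ln(2+\mu t)\ge c\sqrt\alpha/(\ln R)^{n/2}$. Since $\mu\le R$ and $\alpha=R^{1-n\gamma}$, the theorem follows. ∎

### A.3 Proof of Theorem 2

By rotational invariance, let $e$ be the first basis vector. Split matrices into blocks of sizes $1$ and $d-1$; for $d=1$ the extra blocks are empty. Put $\alpha=\varepsilon^2R\le1$ and
$$\operatorname{off}(Y)=|Y^{12}|+|Y^{21}|,\qquad \|Y\|_\alpha=|Y^{11}|+|Y^{22}|+\operatorname{off}(Y)/\sqrt\alpha .$$
This norm is submultiplicative. Summation by parts gives the following fact.

**(S)** Suppose that, in this norm, the partial sums of $N_r$ are at most $\beta$. Suppose the suprema and total variations of the sequences $Y_r$ and $Y'_r$ are at most $K$ and $K'$. Then $\|\sum Y_rN_rY'_r\|_\alpha\le3\beta KK'$. If the $N_r$ have zero diagonal blocks, the diagonal blocks of the sum are at most $3\alpha\beta KK'$, because each term then contains two off-diagonal factors.

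Write
$$W=\begin{pmatrix}W^{11}&x^T\\ y&M\end{pmatrix},\qquad \sigma=W^{11}-x^TM^{-1}y=\frac{\det W}{\det M},\qquad \kappa=W^{11}+s .$$
Define a clock $\tau$ and a total weight scale $m$ by
$$\tau=\int_0^t\kappa\sigma,\qquad m=\alpha e^{2\tau},\qquad \lambda=d\alpha\sinh2\tau .$$
For $\tau\ge0$ we have $d(m-1)/2\le\lambda\le dm/2$. The deviations to be controlled are
$$f=\operatorname{off}(W),\qquad \varphi=|M-I|,\qquad \xi=\max_J\operatorname{off}(W_J),$$
$$X=\int_0^t\big(f+\max_r\operatorname{off}(G_r)\big),\qquad Z=\int_0^t\max_r\big(|G_r^{11}-\dot\tau|+|G_r^{22}|\big).$$

Let $\zeta=R^{-1/2}$ and $\delta=R^{-1/3}$, so that $\delta^2\le\zeta$. Let $b>0$ be a small constant. We work on the maximal time interval on which $M$ is invertible, $\dot\tau>0$, and
$$m\le R^b,\qquad X\le\sqrt\alpha\,\delta,\qquad Z\le\delta .\tag{4}$$
The notation $\tilde O$ hides a factor $R^{Kb}$, where $K$ depends only on $d$ and $s$. We will show that the interval can end only through $m=R^b$.

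Write $U_r=W^{r,2}$ and $V_r=(W^{r,1})^T$. Then
$$A_r=U_rV_r^T,\qquad \dot U_r=-G_rV_r,\qquad \dot V_r=-G_r^TU_r .$$
Let $p_r,q_r$ be the first rows of $U_r,V_r$, and $P_r,Q_r$ the remaining rows. The *reference weights* keep $P_r,Q_r$ at their initial values and have
$$\bar p_r=p_r(0)\cosh\tau-q_r(0)\sinh\tau,\qquad \bar q_r=q_r(0)\cosh\tau-p_r(0)\sinh\tau .$$
Since $e^\tau X=o(1)$, variation of constants and continuity give
$$|(p_r,q_r)-(\bar p_r,\bar q_r)|\le C\varepsilon|g_r|e^\tau(X+Z),$$
$$|(P_r,Q_r)-(P_r,Q_r)(0)|\le C\varepsilon|g_r|(e^\tau X+Z).$$

Decompose each of $A_r$, $U_rU_r^T$ and $V_rV_r^T$ into three parts:

- the mean of its reference value, with $\tau$ treated as a parameter;
- the centered reference value $N_r$;
- a remainder $D_r$.

The means are block diagonal, and that of $A_r$ is $\mathrm{diag}(-\lambda/R,0)$. The entries of $N_r$ are combinations of centered quadratic monomials in $g_r$, with coefficients independent of $r$. By Lemma 1(c), their interval sums are $\tilde O(\zeta)$ in $\|\cdot\|_\alpha$, simultaneously for all admissible $\tau$. The bounds on the weights give $\|A_r\|_\alpha=\tilde O(1/R)$ and
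$$\sum_r\|D_r\|_\alpha=\tilde O(\delta),\qquad \operatorname{off}(D_r)\le\frac{C|g_r|^2}{R}\big(mX+\sqrt{\alpha m}\,Z\big).\tag{5}$$

If $j(r)$ is the distance from $r$ to a fixed end of $J$, then
$$\frac mR\sum_{r\in J}|g_r|^2(1-\lambda/R)^{j(r)}\le C\min(1,m).\tag{6}$$
For $m\le2$ this is immediate from Lemma 1(c). For $m>2$, apply that lemma to windows of length about $R/m$ and sum a geometric series.

**Lemma 3.** *Let $\bar B=\mathrm{diag}(1-\lambda/R,I)$. Under (4),*
$$\|W_J-\bar B^{|J|}\|_\alpha=\tilde O(\delta),\qquad \xi\le C\min(1,m)X+\sqrt\alpha\,\tilde O(\zeta+Z).$$
*Moreover, $\sigma=(1+o(1))e^{-\lambda}$, $\kappa=s+\sigma+o(1)$, and $\int_0^t\sigma=O(\ln R)$.*

*Proof.* For $J=[i,j]$,
$$W_J-\bar B^{|J|}=\sum_{r\in J}\bar B^{\,j-r}(N_r+D_r)W_{[i,r-1]} .$$
By induction on $|J|$, the shorter products are bounded in $\|\cdot\|_\alpha$. Their total variation in $r$ is therefore $\tilde O(1)$. The $N_r$ contribute $\tilde O(\zeta)$ by (S), and the $D_r$ contribute $\tilde O(\delta)$. This closes the induction.

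In the terms with $D_r$, we may now replace $W_{[i,r-1]}$ by $\bar B^{r-i}$, with total error $\tilde O(\delta^2)$. Each off-diagonal block then carries a decaying factor, so (5) and (6) give the bound on $\xi$.

Finally, $\ln\det W=\sum\operatorname{tr}A_r+o(1)=-\lambda+o(1)$ and $M=I+o(1)$. This gives the formulas for $\sigma$ and $\kappa$. It follows that $\int\sigma\le C\tau=O(\ln R)$. ∎

**Lemma 4.** *Under (4), uniformly in $r$,*
$$\begin{aligned}
G_r^{11}&=\dot\tau+O\big(\sigma|A_r|+\sigma\xi^2+\xi f+\xi^2\varphi\big),\\
(G_r^{12})^T&=W_{>r}^{11}(x+\kappa y)+o(f)+O(\sigma\xi+\xi\varphi),\\
G_r^{21}&=W_{<r}^{11}(y+\kappa x)+o(f)+O(\sigma\xi+\xi\varphi),\\
G_r^{22}&=M-I+o(\varphi)+O(\sigma\xi^2+\xi f).
\end{aligned}$$

*Proof.* For a matrix $Y$ with $Y^{22}$ invertible, define the column vector $k(Y)=(1,-(Y^{22})^{-1}Y^{21})$. Then $Yk(Y)$ is parallel to $e$. In particular, $Wk(W)=W^Tk(W^T)=\sigma e$.

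Write $E=\kappa\,k(W^T)k(W)^T+\Lambda$. Direct calculation gives $\Lambda^{11}=0$ and
$$(\Lambda^{12})^T=x+\kappa M^{-1}y,\qquad \Lambda^{21}=y+\kappa M^{-T}x,\qquad \Lambda^{22}=M-I+O(f^2).$$

All units are invertible. So $W_{<r}k(W)$ is parallel to $k_r=k(W_{\ge r})$, and $W_{>r}^Tk(W^T)$ is parallel to $k_r'=k(W_{\le r}^T)$. Pairing with $B_r$ determines the scalar factor:
$$G_r=\frac{\kappa\sigma}{k_r'^TB_rk_r}\,k_r'k_r^T+W_{>r}^T\Lambda W_{<r}^T .$$
The lower blocks of $k_r$ and $k'_r$ are $O(\xi)$, and the denominator is $1+O(|A_r|+\xi^2)$. Multiplying out the blocks, with Lemma 3 and $f\le\xi$, proves the claim. ∎

**Lemma 5.** *Under (4), $Z=\tilde O(\zeta)$ and $X=\sqrt\alpha\,\tilde O(\zeta)$.*

*Proof.* We use
$$\dot W=-\sum_rW_{>r}\big(U_rU_r^TG_r+G_rV_rV_r^T\big)W_{<r}.\tag{7}$$
First remove the off-diagonal blocks of $N_r$ from $U_rU_r^T$ and $V_rV_r^T$. By Lemma 4 and (1), the supremum and total variation of $G_r$ in $\|\cdot\|_\alpha$ are $\tilde O(\sigma+\varphi+f/\sqrt\alpha)$. By (S), the removed terms contribute this quantity times $\alpha\zeta$ to $\dot M$, and times $\sqrt\alpha\,\zeta$ to $\dot x$ and $\dot y$.

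Expand the rest of (7) in blocks. Each off-diagonal factor now comes from $G_r$, from $D_r$, or from a partial product. Recall that $\xi$ and $\sum\operatorname{off}(D_r)$ are $\sqrt\alpha\,\tilde O(\delta)$.

*The block $M$.* The terms with no off-diagonal factor sum to
$$-\sum_rW_{>r}^{22}\big(P_rP_r^TG_r^{22}+G_r^{22}Q_rQ_r^T\big)W_{<r}^{22}.$$
Both $\sum P_rP_r^T$ and $\sum Q_rQ_r^T$ equal $d\alpha I+o(\alpha)$. Every other term has at least two off-diagonal factors, and these terms total $\tilde O(\alpha\delta^2(\sigma+\varphi)+\sqrt\alpha\,\delta f)$. By Lemma 4, almost everywhere,
$$\dot\varphi\le-d\alpha\varphi+\tilde O\big(\alpha\zeta\sigma+\sqrt\alpha\,\delta f\big).$$
Lemma 1(a) gives $\varphi(0)=\tilde O(\alpha\zeta)$, and (4) gives $\int f\le\sqrt\alpha\,\delta$. Integrating yields $\int\varphi=\tilde O(\zeta)$. Lemma 4 then gives $Z=\tilde O(\zeta)$.

*The blocks $x,y$ at early times.* Let $m_0\ge2$ be a constant chosen below. While $m\le m_0$, we have $\dot\tau\ge c$. This phase therefore lasts $O(\ln R)$, and $\int m\le C$ over it. Lemmas 3 and 4 give
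$$\dot X\le C\xi\le CmX+\sqrt\alpha\,\tilde O(\zeta).$$
So $X$ and $f$ are $\sqrt\alpha\,\tilde O(\zeta)$ up to the time $t_0$ at which $m=m_0$.

*The blocks $x,y$ at later times.* Each term of $\dot x$ has one or three off-diagonal factors. Those with three total $o(f)+\sqrt\alpha\,\tilde O(\zeta)(\sigma+\varphi)$. Those with one fall into three groups.

- Terms containing $G_r^{22}$ total $\sqrt\alpha\,\tilde O(\delta)\max_r|G_r^{22}|$.
- Terms containing $G_r^{11}$ carry the factor $W_{>r}^{11}$. By Lemma 3, (5) and (6), they total at most $\big(CX+\sqrt\alpha\,\tilde O(\zeta)\big)\max_r|G_r^{11}|$.
- Terms containing $G_r^{12}$ sum to $-\sum_rW_{>r}^{11}G_r^{12}\big(|p_r|^2I+Q_rQ_r^T\big)W_{<r}^{22}$.

Substituting Lemma 4 and using (6) once more, we get
$$\dot x=-\mathcal K(x+\kappa y)+o(f)+O(\sigma X)+\sqrt\alpha\,\tilde O(\zeta\sigma+\delta\varphi),$$
$$\mathcal K=\sum_r(W_{>r}^{11})^2\big(|p_r|^2I+Q_rQ_r^T\big).$$
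We have $\mathcal K\preceq CI$ by (6). The last $\lfloor R/m\rfloor$ units have $W_{>r}^{11}\ge c$ and $\sum|p_r|^2\ge d/2-o(1)$, so $\mathcal K\succeq cI$. These two constants do not depend on $m_0$. Transposing the network gives the corresponding equation for $y$.

The form $\mathcal V=\frac12|x|^2+\frac12|y|^2+s\,x^Ty$ is positive definite, because $s<1$. Its gradient is $(x+sy,\;y+sx)$. Choose $m_0$ large enough that $\kappa-s$ is sufficiently small for $m\ge m_0$. Then
$$\frac{d}{dt}\sqrt{\mathcal V}\le-cf+C\sigma X+\sqrt\alpha\,\tilde O(\zeta\sigma+\delta\varphi).$$
Integrate this to bound $\int f$, and use $\dot X\le C(f+\sigma\xi+\xi\varphi)$. We obtain
$$X(t)\le\sqrt\alpha\,\tilde O(\zeta)+C\int_{t_0}^t\sigma X .$$
Since $\int_{t_0}^t\sigma\le C\ln m$, Grönwall's inequality loses only a factor $m^C=\tilde O(1)$. ∎

*Proof of Theorem 2.* For small $b$, Lemma 5 strictly improves the bounds on $X$ and $Z$ in (4). Lemma 3 keeps $M$ invertible, and keeps $\dot\tau$ and $\det W$ positive. So $\det W>0$ until $m=R^b$. Up to that time,
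$$\dot m=2m\kappa\sigma\le Cme^{-m/2}\le Ce^{-m/4}.$$
Since $m(0)\le1$, reaching $R^b$ takes time at least $c\exp(R^b/4)$. ∎

### A.4 Proof of Theorem 3

For the weights $u$ of a single unit, put
$$N(u)=\langle\Psi,A(u)\rangle,\qquad \Omega(u)=\tfrac12|A(u)|^2,\qquad \nu=N(u/|u|).$$
Write $\nabla_S$ for the gradient on the unit sphere, evaluated at $u/|u|$. Comparison with the homogeneous flow of $N$ is a standard tool for small initializations (Li, Luo and Lyu, 2021; Kumar and Haupt, 2024). Here we need it uniformly over $R$ competing units.

**Lemma 6.** *The maximum of $\nu$ is $\nu_*=\psi_1n^{-n/2}$. On the unit sphere, $2\Omega\le n^{-n}$ and $|\nabla_S\Omega|^2\le C(\nu_*-\nu)$.*

*Proof.* For $|u|=1$, let $a_1\ge a_2\ge\cdots$ be the singular values of $n^{n/2}A(u)$. Hölder's inequality for singular values of products, together with AM–GM, gives $\sum a_i^{2/n}\le1$. Hence $2\Omega\le n^{-n}$ and
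$$\nu/\nu_*\le\sum a_i\le a_1^{1-2/n}\le1 .$$
Rank-one factors of equal norm, aligned with a top singular pair of $\Psi$, attain equality.

The display also gives $1-2n^n\Omega\le1-a_1^2\le C(\nu_*-\nu)$. Finally, every smooth function on the sphere satisfies $|\nabla_S\Omega|^2\le C(\max\Omega-\Omega)$. ∎

Put $\ell=\sqrt{2\ln R}$ and $u_r=\theta_r/(\varepsilon\ell)$. Until the last step of the proof, measure time in units of $(\varepsilon\ell)^{2-n}$.

The *free flow* is $\dot u=\nabla N(u)$. Along it $\nu$ is nondecreasing, and $w=|u|^{2-n}$ satisfies
$$\dot w=-n(n-2)\nu .\tag{8}$$
So $w$ is concave. If $\tau\in(0,\infty]$ is the blow-up time, then
$$w(t)\ge w(0)(1-t/\tau).\tag{9}$$

**Lemma 7.** *Let $\tau_1\le\tau_2$ be the two smallest blow-up times of the free flows started at the points $u_r(0)$. With high probability,*
$$\tau_1=\frac{1+o(1)}{n(n-2)\nu_*},\qquad \tau_2\ge(1+\ell^{-3})\tau_1 .$$

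*Proof.* Lemma 1(b) and (8) give the lower bound on $\tau_1$. Fix a small $\delta>0$. A given unit starts with $|u_r|\ge1-\delta$ and $\nu\ge\nu_*-\delta$ with probability $R^{-(1-\delta)^2+o(1)}$. With high probability some unit does so, and (8) gives the upper bound.

For the gap, condition on the direction of $g_r$ and on all other units. By homogeneity, unit $r$ blows up first exactly when $|g_r|$ exceeds a threshold $x_r$. It wins by a relative margin below $\ell^{-3}$ only if
$$x_r<|g_r|\le(1+\ell^{-3})x_r .$$
The hazard rate of a chi distribution at $x$ is at most $1+x$. So when $x_r\le2\ell$, this event has conditional probability at most $C\ell^{-1}\Pr(|g_r|>x_r)$.

Now take expectations and sum over $r$. The winning events are disjoint, finite ties have probability zero, and $\max_r|g_r|\le2\ell$ with high probability. The total failure probability is $o(1)$. ∎

Call the unit that attains $\tau_1$ the *leader*.

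**Lemma 8.** *Fix $0<\delta<\psi_1$. With high probability there are times $t_1<t_2$, both $(1+o(1))\tau_1$, such that $W=I+o(1)$ on $[0,t_1]$ and*
$$2L(t_2)\le\psi_2^2+\dots+\psi_d^2+\delta^2+o(1).$$
*On $[0,t_2]$, every unit other than the leader has $|u_r|^{n-2}\le C\ell^3$.*

*Proof.* Let $t_1=(1-\ell^{-4})\tau_1$. By (8), (9) and Lemma 7, the free flows have the following properties on $[0,t_1]$.

- Every unit has $|u_r|^{n-2}\le C\ell^4$ and $\int_0^{t_1}|u_r|^{n-2}\le C\ln\ell$.
- Every unit other than the leader has $w\ge c\ell^{-3}$.
- The leader has $w(t_1)\le C\ell^{-4}$. Since $\nu$ is nondecreasing, it also has
$$\nu(t_1)\ge\frac{w(0)-w(t_1)}{n(n-2)t_1}\ge\nu_*-o(1).$$

Let $\eta=R^{-(n\gamma-1)/2}$. As long as every true $u_r$ is within distance $1$ of its free flow,
$$\sum_r|A_r|\le R\varepsilon^n\ell^C\le\eta,$$
and therefore $G_r=-\Psi+O(\eta)$. Grönwall's inequality and the first property bound the distance between the two flows by $\eta\ell^C=o(1)$. The listed estimates thus hold for the true flow, and $W=I+o(1)$ up to $t_1$.

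Now let $\rho$ be the norm of the leader's unscaled weights, and let $D=\nu_*-\nu$ for the leader. Continue until the time $t_2$ at which $\rho^n=n^{n/2}(\psi_1-\delta)$. Stop earlier if $D$ reaches $\delta n^{-n/2}/2$, or if another unit's $w$ falls to half its lower bound $c\ell^{-3}$.

During this phase all $G_r$ are bounded, and the leader has $G_r=A_r-\Psi+O(\eta)$. Its radius and its direction $\hat u$ satisfy
$$w\,\frac{d\ln\rho}{dt}=n\big(\nu-2\rho^n\Omega(\hat u)\big)+O(\eta)\ge c\delta,$$
$$w\,\frac{d\hat u}{dt}=\nabla_SN-\rho^n\nabla_S\Omega+O(\eta).$$
Completing the square and using Lemma 6 gives $w\dot D\le C(\rho^{2n}D+\eta^2)$. Hence
$$\frac{dD}{d\ln\rho}\le C_\delta\big(\rho^{2n}D+\eta^2\big).$$
Since $\rho$ is bounded and $\ln\rho$ increases by $O(\ln R)$, we get $D\le C_\delta(D(t_1)+\eta^2\ln R)=o(1)$.

The leader has $\dot w\le-c\delta$, so the phase lasts $O_\delta(\ell^{-4})$. Every other unit has $|\dot w|\le C$, so its $w$ changes by $o(\ell^{-3})$. Neither early stop occurs. At $t_2$,
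$$2L\le|\Psi|^2-2\psi_1(\psi_1-\delta)+(\psi_1-\delta)^2+o(1),$$
which is the claimed bound. ∎

The next lemma controls the rest of training without any bound on the partial products.

**Lemma 9.** *With high probability, $|EW^T|\le(\varepsilon^{1-n}+|\theta|)\,|\nabla L|$ at all times.*

*Proof.* Differentiation shows that the matrices
$$(W^{r,l+1})^TW^{r,l+1}-W^{r,l}(W^{r,l})^T$$
are conserved, as in plain linear networks (Arora et al., 2018). With high probability, some unit $r_0$ has all of them at least $\varepsilon^2I$. Its layers $2,\dots,n$ then have singular values at least $\varepsilon$ forever; Min et al. (2023) use such imbalance bounds for plain networks. The gradient in its first layer gives $|G_{r_0}|\le\varepsilon^{1-n}|\nabla L|$.

Telescoping (1) gives
$$|H_R|\le|G_{r_0}|+\sum_r\big(|G_rA_r^T|+|A_r^TG_r|\big).$$
Moreover,
$$G_rA_r^T=(\nabla_{W^{r,n}}L)(W^{r,n})^T,\qquad A_r^TG_r=(W^{r,1})^T\nabla_{W^{r,1}}L .$$
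By Cauchy–Schwarz, the sum is at most $|\theta||\nabla L|$. ∎

*Proof of Theorem 3.* By Assumption 1, we can choose $\delta$ in Lemma 8 so that $|E(t_2)|\le s-c$. Return to the original time units. Then $t_1\le T\le t_2$, and Lemmas 7 and 8 give parts 1 and 2.

For $t\ge t_2$, the smallest singular value of $W$ is at least $c$. With $z=\varepsilon^{1-n}+|\theta|$, Lemma 9 gives
$$|E|\le Cz|\nabla L| .$$
An inequality that degenerates only linearly keeps the flow bounded, as in Gassiat and Suciu (2024, Corollary 2.5). Indeed,
$$\frac{\dot z}{z}\le\frac{|\nabla L|}{z}\le C\frac{|\nabla L|^2}{|E|}=-C\frac{d|E|}{dt},$$
so $z(t)\le Cz(t_2)$.

By Lemma 8, $|\theta(t_2)|\le C+\varepsilon\sqrt R\,\ell^C=O(\varepsilon^{1-n})$. Therefore $|\nabla L|^2\ge c\,\varepsilon^{2n-2}L$ for all $t\ge t_2$. Since $t_2\le2T$, part 3 follows. ∎
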